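# Spontaneous Synchronization Can Make One-to-One Dynamic Event Triggering Exponentially Expensive in Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract:** This study counts the messages that the two dynamic event-triggered (DET) strategies of Guo, Chen, Yue, Jiang and Chen need to solve a quadratic resource allocation problem to accuracy $\varepsilon\to0$. Firstly, on complete graphs and under a standard condition on the trigger coefficients, the one-to-all strategy needs $O(\log^2(1/\varepsilon))$ messages. Secondly, for unit weights, unit curvatures and fixed uniform parameters with trigger coefficient below $1/4$, the worst-case count of the one-to-one strategy on $n$ agents is $\varepsilon^{-\Theta(n^2)}$. Finally, a power of $1/\varepsilon$ is not confined to exceptional initial data. For every $p<1/2$ and every distribution of the initial error with a density, we construct a three-agent instance, with two identical agents, on which the one-to-one strategy converges exponentially but sends at least $\varepsilon^{-p}$ messages, with probability as close to one as desired. The cause is that independent triggers synchronize by themselves.

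**Keywords:** resource allocation problem; dynamic event-triggered; message complexity; synchronization; minimum inter-event time

## 1. Introduction

In the resource allocation problem (RAP), agents divide a fixed demand at least total cost by driving their marginal costs to consensus. Guo et al. [1] proposed two DET strategies for this task. In the one-to-all strategy, each agent has one trigger and broadcasts. In the one-to-one strategy, it has a separate trigger for each neighbor. They argue that both strategies converge without Zeno behavior and suggest that the second may be more efficient. Their lower bound on the inter-event times, however, decays exponentially in time. It therefore allows the number of messages to be exponential in the number of correct digits. This paper asks whether that estimate can be improved.

DET rules were introduced by Girard [2], who proved a positive minimum inter-event time (MIET) for a centralized trigger. Distributed versions were developed in [3–5]. The gap between excluding Zeno behavior and having a positive MIET is stressed in [6,7], and triggers designed to have a positive MIET are given in [7,8]. On the negative side, disturbances can destroy a MIET [9], zero crossings can make static triggers Zeno [10], and periodic sampling can outperform level triggering in noisy consensus [11]. To our knowledge, no earlier result exhibits an exponentially growing event rate for a convergent, noise-free DET rule on an open set of initial conditions.

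Our construction borrows two ideas from mathematical biology: the synchronization of pulse-coupled oscillators [12] and the circle-map analysis of a forced integrate-and-fire unit [13]. Return maps have also been used to study the inter-event times of a single control loop [14,15]. The contributions are as follows.

- (1) On complete graphs, the one-to-all strategy needs $O(\log^2(1/\varepsilon))$ messages for all admissible parameters and all feasible initial allocations (Theorem 1).
- (2) For unit weights and curvatures and any fixed uniform admissible parameters, the worst-case count of the one-to-one strategy is $\varepsilon^{-\Theta(n^2)}$ (Theorem 2). Thus the exponent given by the Zeno-exclusion argument of [1] can be improved by at most a constant factor. This example uses symmetric initial data.
- (3) The main result removes the symmetry of the initial data. On suitably designed triangles with two identical agents, the one-to-one strategy needs $\varepsilon^{-p}$ messages, for any prescribed $p<1/2$, outside a set of initial allocations of arbitrarily small probability (Theorem 3 and Corollary 1). Hence no general theorem can give this strategy a positive MIET, or a bounded average event rate, even for almost every initial allocation.

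Section 2 states the problem. Sections 3 and 4 treat the two strategies. Section 5 evaluates the exponents, and Section 6 concludes.

**Notation 1.** The Euclidean norm is $\|\cdot\|$ and the maximum norm is $\|\cdot\|_\infty$. Unless stated otherwise, constants may depend on the instance and the initial allocation, but not on time or on $\varepsilon$.

## 2. Preliminaries

### 2.1. Algebraic Graph Theory

The graph is undirected and connected, with weights $a_{ij}=a_{ji}$, Laplacian $\mathcal L$ and degrees $l_{ii}=\sum_j a_{ij}$. It is *complete* if $a_{ij}>0$ for all $i\ne j$.

For unit weights, the second eigenvalue of $\mathcal L$ satisfies $\lambda_2\ge n^{-2}$. Indeed, a unit vector with zero sum has two entries that differ by at least $n^{-1/2}$, and one applies the Cauchy–Schwarz inequality along a path between them.

### 2.2. Problem Statement

The RAP is to minimize $\sum_i f_i(x_i)$ subject to $\sum_i x_i=D$, where $f_i(x)=\alpha_ix^2+\beta_ix+\gamma_i$ and $\alpha_i>0$. Let $x^*$ be the minimizer, $\phi^*$ its common marginal cost, and $\phi_i=f_i'(x_i)$. The initial allocation is always feasible.

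The strategies of [1] are as follows, where a hat denotes the last transmitted value. The one-to-all strategy uses

$$\dot x_i=\sum_j a_{ij}(\hat\phi_j-\hat\phi_i),\qquad F_i=(\hat\phi_i-\phi_i)^2-c_i\sum_j a_{ij}(\phi_i-\phi_j)^2. \tag{1}$$

The one-to-one strategy has a *channel* $i\to j$ for each ordered pair of neighbors and uses

$$\dot x_i=\sum_j a_{ij}(\hat\phi_j^i-\hat\phi_i^j),\qquad F_{ij}=(\hat\phi_i^j-\phi_i)^2-c_{ij}(\phi_i-\phi_j)^2. \tag{2}$$

Each trigger has its own positive parameters $c,\psi,\pi,\mu,\Gamma(0)$. It transmits at time $0$ and afterwards obeys

$$\dot\Gamma=-\psi\Gamma-\mu F,\qquad\text{fire when }F\ge\pi\Gamma. \tag{3}$$

**Definition 1.** The parameters are *admissible* if $\bar c<1/4$, where $\bar c=\max_i c_il_{ii}$ for (1) and $\bar c=\max c_{ij}$ for (2). Let $T_\varepsilon$ be the least time after which $\|x-x^*\|\le\varepsilon$ holds forever. The numbers of point-to-point messages in $[0,T_\varepsilon]$ are denoted by $N^{\rm all}(\varepsilon)$ and $N^{\rm one}(\varepsilon)$.

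As in [1], evaluating the triggers is free. The next lemma is a form of the usual Lyapunov argument [1–3].

On an edge $\{i,j\}$, let $d=\phi_i-\phi_j$ and let $\hat d$ be the corresponding difference of held values. Summing over edges, put $\mathcal D=\sum a_{ij}d^2$ and $\hat{\mathcal D}=\sum a_{ij}\hat d^{\,2}$. Let $V=\sum_i\alpha_i(x_i-x_i^*)^2$. Let $I=\sum_i l_{ii}\Gamma_i/\mu_i$ for (1) and $I=\sum_{i\to j}a_{ij}\Gamma_{ij}/\mu_{ij}$ for (2).

**Lemma 1.** *For admissible parameters, $W=V+I$ satisfies*

$$\dot W\le-\tfrac12\hat{\mathcal D}-\tfrac12(1-4\bar c)\mathcal D-(\min\psi)I. \tag{4}$$

*For each trigger, $\Gamma(t)\ge\Gamma(0)e^{-(\psi+\pi\mu)t}$, and the inter-event times in $[0,T]$ are at least a constant times $e^{-(\psi+\pi\mu)T/2}$. In particular, there is no Zeno behavior, convergence is exponential, and $T_\varepsilon=O(\log(1/\varepsilon))$.*

**Proof.** The bound on $\Gamma$ follows from $F\le\pi\Gamma$. We have $\dot V=-\sum a_{ij}d\hat d$. If $e,e'$ are the two measurement errors on an edge, then $\hat d-d=e-e'$, so

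$$-d\hat d\le e^2+e'^2-\tfrac12d^2-\tfrac12\hat d^{\,2}.$$

Adding $\dot I\le-(\min\psi)I+2\bar c\mathcal D-\sum a_{ij}(e^2+e'^2)$ gives (4). Hence states and velocities are bounded. An error must grow from $0$ to at least $\sqrt{\pi\Gamma}$ between firings, which gives the inter-event bound. Feasibility is preserved, so $\mathcal D$ is at least a constant times $V$, and $W$ decays exponentially. □

We also use the following counting fact. If a channel $i\to j$ fires $N$ times in $[t,t']$ and its error has modulus at most $E$ there, then

$$|\phi_i(t')-\phi_i(t)|\le(N+2)E. \tag{5}$$

## 3. The One-to-All DET Strategy

On a complete graph, a broadcast threshold is small only when the whole network is near the optimum. We show that each passage near the optimum costs few events.

**Theorem 1.** *On a complete graph, for all admissible parameters and every feasible initial allocation, $N^{\rm all}(\varepsilon)=O(\log^2(1/\varepsilon))$.*

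**Proof.** By Lemma 1, it suffices to show that $O(T^2)$ events occur in $[0,T]$ for $T\ge1$. Put

$$y=\phi-\phi^*\mathbf 1,\qquad \hat y=\hat\phi-\phi^*\mathbf 1,\qquad r=\|y\|_\infty,\qquad r_0=e^{-T\max_i(\psi_i+\pi_i\mu_i)/2}.$$

Feasibility gives $\min y_i\le0\le\max y_i$, so every $y_i$ differs from some $y_j$ by at least $r/2$. Hence, for some $\kappa>0$, consecutive events $t'<t''$ of agent $i$ satisfy $|y_i(t'')-y_i(t')|\ge\kappa(r(t'')+r_0)$. Since $r(t)\le r(t'')+\int_t^{t''}\|\dot y\|_\infty$, it follows that

$$\int_{t'}^{t''}\frac{\|\dot y\|_\infty}{r+r_0}\,dt\ge\log(1+\kappa). \tag{6}$$

We now bound the same integral over $[0,T]$. Write $\dot y=-A\hat y$, where $A=\operatorname{diag}(2\alpha_i)\mathcal L$. Let $b=\|A\|_\infty$ and $U=\max(r,\|\hat y\|_\infty,r_0)$. The function $Ue^{-bt}$ is nonincreasing and at least $r_0e^{-bT}$, so it crosses $O(T)$ dyadic levels.

Fix a small $\delta\le1/12$. Then $[0,T]$ splits into $O(T)$ intervals $J$ of length at most $\delta/b$, on each of which $U\ge U_J/3$, where $U_J=\sup_JU$. On $J$, the path $y$ has length at most $\delta U_J$. If $r+r_0\ge2\delta U_J$ somewhere in $J$, the integral over $J$ is therefore at most $1$.

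Otherwise $\|\hat y\|_\infty\ge U_J/3$ throughout $J$. Cut $J$ at the first event in $J$ of each agent, obtaining at most $n+1$ pieces. Before the first cut, $\dot y$ is constant.

On each later piece, the agents that have fired in $J$ satisfy $|\hat y_i|<2\delta U_J$, and the other held values are constant. Thus $\dot y$ varies by at most $4b\delta U_J$. Also $\max\hat y_i-\min\hat y_i\ge U_J/6$, so $\|\dot y\|_\infty\ge b_0U_J$, where $b_0>0$ depends only on $A$.

Take $\delta\le b_0/(8b)$. On every piece, some coordinate $y_l$ is then monotone with $|\dot y_l|\ge\|\dot y\|_\infty/3$. The piece contributes at most

$$3\int\frac{|dy_l|}{|y_l|+r_0}\le6\log\Big(1+\frac{\sup r}{r_0}\Big)=O(T).$$

There are $O(T)$ pieces, and (6) completes the proof. □

## 4. The One-to-One DET Strategy

The threshold in (2) measures the disagreement of two agents, while the error measures the motion of one of them. A channel must therefore fire often when its two ends move together.

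### 4.1. The Worst Case

**Theorem 2.** *Fix $c\in(0,1/4)$ and positive $\psi,\pi,\mu,\Gamma(0)$, common to all channels. Take unit weights and $\alpha_i=1/2$. There is a constant $C$, depending only on these parameters, with the following properties.*

*(i) For every connected graph on $n$ agents and every feasible initial allocation, $N^{\rm one}(\varepsilon)\le\varepsilon^{-Cn^2}$ for all sufficiently small $\varepsilon$.*

*(ii) For every $n\ge C$, some connected graph on $n$ agents and some feasible initial allocation give $N^{\rm one}(\varepsilon)\ge\varepsilon^{-n^2/C}$ for all sufficiently small $\varepsilon$.*

**Proof.** (i) By (4), $W$ decays at rate at least $\omega=\min((1-4c)n^{-2},\psi)$. Thus $T_\varepsilon\le2\omega^{-1}\log(1/\varepsilon)+O(1)$, and the inter-event bound of Lemma 1 gives the claim.

(ii) Join two cliques of size $k$ by a path with $l$ edges, so that $n=2k+l-1$. Require

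$$l\ge2,\qquad k\ge2(l+1),\qquad(1-4c)k\ge2l,\qquad\psi kl\ge8. \tag{7}$$

For large $n$, this is possible with both $k$ and $l$ of order $n$. Let $v$ be the unit vector proportional to the function that equals $1$ on one clique, equals $-1$ on the other, and is linear on the path. Then $v^\top\mathcal Lv\le\lambda:=2/(kl)$.

Put $y=x-x^*$ and $a=v^\top y$. Subtract from $y$ the element of $\operatorname{span}(\mathbf 1,v)$ that agrees with it at the two ends of the path. That element is harmonic at all other vertices, so the subtraction does not increase the quadratic form of $\mathcal L$. On vectors $w$ vanishing at the two ends, this form is at least $4l^{-2}\|w\|^2$. Consequently

$$\mathcal D\ge4l^{-2}(\|y\|^2-a^2).$$

By (4) and (7), $\dot W\le-\frac12\hat{\mathcal D}-4\lambda(W-a^2/2)$. Also $|\dot a|\le(\lambda\hat{\mathcal D})^{1/2}$, which gives $\frac d{dt}a^2\ge-2\lambda a^2-\frac12\hat{\mathcal D}$. Therefore

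$$\frac d{dt}(a^2-W)\ge-4\lambda(a^2-W).$$

Choose $y(0)$ to be a multiple of $v$ with $a^2-W=1$ at time $0$. Then $|a|\ge e^{-2\lambda t}$ and $|a|\ge\|y\|/\sqrt2$ for all $t$.

Let $S$ be the set of vertices off the path. By (7), the restriction of $v$ to the path has norm at most $1/2$. Hence the restriction of $y$ to $S$ has norm at least $|a|-\|y\|/2\ge\|y\|/5$. At the first time $t_\varepsilon$ at which $\|y\|=10\sqrt n\,\varepsilon$, some $i\in S$ therefore has $|y_i|\ge2\varepsilon$. Moreover $e^{-2\lambda t_\varepsilon}\le10\sqrt n\,\varepsilon$.

Let $j\in S$ be another vertex of the same clique. By symmetry, $\phi_i\equiv\phi_j$, so $F_{ij}\ge0$ and $\Gamma_{ij}\le\Gamma(0)e^{-\psi t}$. After $t_\varepsilon$, the error of $i\to j$ is thus $O(\varepsilon^{\psi/(4\lambda)})$. Since $\phi_i$ changes by at least $\varepsilon$ on $[t_\varepsilon,T_\varepsilon]$, (5) gives, for some $\kappa>0$,

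$$N^{\rm one}(\varepsilon)\ge\kappa\,\varepsilon^{1-\psi kl/8}-2. \tag{8}$$

This proves (ii). □

### 4.2. Typical Initial Allocations

The preceding example starts two agents in exact agreement, which has probability zero. The main theorem shows that the triggers can create the agreement themselves. Label three agents $0,1,2$, and let $\mathcal P=\{\xi\in\mathbb R^3:\xi_0+\xi_1+\xi_2=0\}$.

**Theorem 3.** *Let $0<p<1/2$. There is an open set $\Omega\subset\mathcal P$, whose complement is a countable union of lines, with the following property. For every compact $\mathcal K\subset\Omega$, there are positive weights on the triangle, coefficients $\alpha_i$, and admissible one-to-one parameters such that every $x(0)\in x^*+\mathcal K$ gives*

$$N^{\rm one}(\varepsilon)\ge\varepsilon^{-p}\qquad\text{for all sufficiently small }\varepsilon .$$

*The parameters also satisfy the condition $\psi\ge\pi(2-\mu)$ of [1, Theorem 2]. The values of $\beta_i,\gamma_i,D$ are arbitrary.*

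**Corollary 1.** *Let $0<p<1/2$ and $\delta>0$, and prescribe a distribution for $x(0)-x^*$ with a density on $\mathcal P$. There is a triangle instance on which the lower bound of Theorem 3 holds with probability at least $1-\delta$. With the same weights and costs, every admissible one-to-all strategy uses $O(\log^2(1/\varepsilon))$ messages from every feasible initial allocation.*

**Proof.** Choose a compact $\mathcal K\subset\Omega$ of probability at least $1-\delta$, and apply Theorems 3 and 1. □

The rest of this section proves Theorem 3. Call agent $0$ the *hub* and agents $1,2$ the *twins*. For a small $\eta\in(0,1]$ and $j=1,2$, take

$$\alpha_0=\tfrac14,\qquad\alpha_j=\tfrac\eta2,\qquad a_{0j}=1,\qquad a_{12}=\tfrac1\eta .$$

All channels have $\mu=2$, $\pi=1/(2\eta)$ and the same $\psi\ge3$. The channels $j\to0$ have coefficient $\eta^2c'$ and $\Gamma(0)=2\eta^2Q_0$. The other four have coefficient $c$ and $\Gamma(0)=2\eta^2$. The constants $\psi$, $Q_0$ and $c,c'\le1/64$ are chosen below.

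Put

$$y=\phi_0-\phi^*,\qquad y_j=-(\phi_j-\phi^*)/\eta,\qquad z=(y_1-y_2)/2,\qquad d_j=y+\eta y_j .$$

Feasibility gives $y_1=y+z$ and $y_2=y-z$. In the variables of Table 1, every channel has a positive *budget* $B$ and obeys

$$\dot B=-\psi B-F,\qquad\text{fire when }B\le\eta F. \tag{9}$$

**Table 1.** The rescaled channels.

| Channel | Signal | Held value | Budget $B$ | $B(0)$ | $F$ |
|---|---|---|---|---|---|
| $0\to j$ | $y$ | $u_j$ | $P_j=\Gamma/2$ | $\eta^2$ | $(u_j-y)^2-c\,d_j^2$ |
| $j\to0$ | $y_j$ | $v_j$ | $Q_j=\Gamma/(2\eta^2)$ | $Q_0$ | $(v_j-y_j)^2-c'd_j^2$ |
| $j\to3-j$ | $y_j$ | $y_j+e_j$ | $R_j=\Gamma/(2\eta^2)$ | $1$ | $e_j^2-4cz^2$ |

With $q=\frac12(u_1-u_2)+\frac\eta2(v_1-v_2)$, the dynamics are

$$\dot y=-\tfrac12(u_1+u_2)-\tfrac\eta2(v_1+v_2),\qquad\dot z=-2z-e_1+e_2-q. \tag{10}$$

The system is invariant under *rescaling*, that is, multiplying all signals and held values by a nonzero number and all budgets by its square.

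Define $Z^2=z^2+4(R_1+R_2)$. The inequalities $2|ze_j|\le4e_j^2+z^2/4$, $32c\le1/2$ and $\psi\ge3$ give $\frac d{dt}Z^2\le-3Z^2+2|q|Z$. Together with (9), this yields

$$\dot Z\le-\tfrac32Z+|q|,\qquad|e_j|\le Z/\sqrt\eta. \tag{11}$$

Held values are earlier values of signals. Hence Gronwall's inequality bounds $y,Z,u_j,v_j$ on bounded time intervals in terms of their initial values, uniformly in $\eta$ and $Q_0$.

By (5) and (11), the task is to make $Z$ decay exponentially faster than $y$. This requires the two channels $0\to j$ to synchronize, and likewise the two channels $j\to0$.

### 4.3. The Ideal System

An *ideal channel* has $\eta=0$ and fires when its budget returns to zero. The *ideal system* consists of ideal channels $0\to j$ and $j\to0$ with

$$u_1=u_2,\qquad P_1=P_2,\qquad \dot y=-u_1,\qquad y_j=d_j=y.$$

For a small $h>0$, put $\rho=1-h$ and

$$Y(t)=\rho^k(1-t+kh)\qquad\text{for }kh\le t\le(k+1)h,\quad k\in\mathbb Z.$$

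Then $Y(t+h)=\rho Y(t)$. Define the $h$-periodic function

$$\chi(t)=\frac{\int_t^{t+h}e^{\psi r}(Y(t)-Y(r))^2\,dr}{\int_t^{t+h}e^{\psi r}Y(r)^2\,dr}.$$

Take $c=\chi(0)$ and $c'=\chi(\sigma)$, where $0<\sigma<h/2$. The ideal system then has a *nominal solution*: $y=Y$, the hub fires at the times $h\mathbb Z$, and the twins fire at the times $\sigma+h\mathbb Z$.

More generally, suppose that an ideal channel $j\to0$ driven by $Y$ fires at $t$. It next fires at the zero $t'=\mathcal T(t)>t$ of

$$\Phi(t,t')=\int_t^{t'}e^{\psi r}\big[(Y(t)-Y(r))^2-c'Y(r)^2\big]\,dr.$$

The integrand changes sign exactly once, from negative to positive, and tends to infinity. Thus this zero exists and is unique and simple. The map $\mathcal T$ is continuous, and $\mathcal T(t+h)=\mathcal T(t)+h$.

For $0\le\tau<h$ and $\nu>0$, put $F_\tau=Y(\tau)^2(h^2-\chi(\tau)\rho^2)>0$ and

$$m(\tau,\nu)=\frac{2\nu\int_\tau^{\tau+h}e^{\psi r}(Y(\tau)-Y(r))\,dr-\chi(\tau)e^{\psi\tau}Y(\tau)^2}{e^{\psi(\tau+h)}F_\tau}. \tag{12}$$

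The numbers $m_H=m\big(0,\frac{1+\rho}{2\rho}\big)$ and $m_T=m(\sigma,1)$ will be the contraction factors of the hub pair and the twin pair.

**Lemma 2.** *Given $0<p<1/2$, one can choose $h,\psi,\sigma$, with $\psi\ge3$ and $c,c'\le1/64$, such that:*

*(a) the numbers $m_H$, $m_T$ and $e^{-3h/2}/\rho$ lie in $(0,\rho^p)$;*

*(b) $\mathcal T'(\sigma)=m_T$, and there is $\sigma^*$ such that $\mathcal T^k(t)-kh$ converges to a point of $\sigma+h\mathbb Z$ whenever $t\notin\sigma^*+h\mathbb Z$.*

**Proof.** Put $\psi=\Psi/h$, $M_k=\int_0^1e^{\Psi u}u^k\,du$ and $\varkappa=M_2/M_0$. Integrating the derivative of $e^{\Psi u}(u^2-\varkappa)$ over $[0,1]$ gives

$$H:=e^\Psi(1-\varkappa)=2M_1-\varkappa .$$

Since $M_k=e^\Psi(\Psi^{-1}-k\Psi^{-2}+O(\Psi^{-3}))$, we have

$$p_\Psi:=\frac{2M_2-M_1}{H}\longrightarrow\frac12\qquad(\Psi\to\infty). \tag{13}$$

Fix $\Psi$ with $p_\Psi>p$, and let $h\to0$.

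(a) For $s,u\in[0,1]$, we have $Y(h(s+u))=1-h(s+u)+h^2\max(s+u-1,0)$. Substitution gives $c=\varkappa h^2+O(h^3)$ and

$$\chi(sh)=c\,\big(1+hg(s)+O(h^2)\big),\qquad g(s)=2s-\frac2{M_2}\int_{1-s}^1e^{\Psi u}u(u+s-1)\,du. \tag{14}$$

After splitting the integrals at $u=1-s$, the ratio $\chi(sh)/c$ is smooth in $(s,h)$. Hence (14) holds in $C^2[0,1]$. Moreover,

$$M_2\,g'(s)=2M_2-2\int_{1-s}^1e^{\Psi u}u\,du.$$

Fix $s_0\in(0,1/2)$ so small that $M_2g'(s_0)\ge2M_2-M_1$, and put $\sigma=s_0h$.

Differentiate the identity $\int_\tau^{\tau+h}e^{\psi r}[(Y(\tau)-Y(r))^2-\chi(\tau)Y(r)^2]\,dr=0$ from the right at $\tau=sh$, where $s<1$. This gives

$$1-m(\tau,1)=\frac{\chi'(\tau)\int_\tau^{\tau+h}e^{\psi r}Y(r)^2\,dr}{e^{\psi(\tau+h)}F_\tau}=\frac{hM_2\,g'(s)}H+O(h^2).$$

Raising $\nu$ from $1$ to $1+h/(2\rho)$ adds $hM_1/H+O(h^2)$ to $m(0,\nu)$. Therefore

$$m_H=1-p_\Psi h+O(h^2),\qquad m_T\le1-p_\Psi h+O(h^2),\qquad e^{-3h/2}/\rho=1-\tfrac h2+O(h^2).$$

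All three numbers tend to $1$. Comparison with $\rho^p=1-ph+O(h^2)$ proves (a).

(b) Implicit differentiation gives $\mathcal T'(\sigma)=m_T$. Uniformly for $0\le t\le h$ and $0\le u\le2$,

$$\Phi(t,t+hu)=h^3e^{\psi t}\Big(\int_0^ue^{\Psi r}(r^2-\varkappa)\,dr+O(h)\Big).$$

Thus $\mathcal T(t)=t+h+O(h^2)$. At $(t,\mathcal T(t))$ with $0<t<h$, both $\partial_{t'}\Phi$ and $-\partial_t\Phi$ equal $h^2e^{\psi t}(H+O(h))$. Hence $\mathcal T$ is strictly increasing.

We have $g'(0)>0>g'(1)$, and $g''<0$ on $[0,1)$. By (14), for small $h$ the function $\chi$ first strictly increases and then strictly decreases on $[0,h]$, with $\chi'(\sigma)>0$. So $\chi=c'$ at exactly one further point $\sigma^*\in(\sigma,h)$.

The sign of $\mathcal T(t)-h-t$ is that of $c'-\chi(t)$. It is positive on $(\sigma^*-h,\sigma)$ and negative on $(\sigma,\sigma^*)$. The iterates of the increasing map $\mathcal T-h$ therefore converge to $\sigma$ on $(\sigma^*-h,\sigma^*)$, and periodicity proves (b). □

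From now on, $h,\psi,\sigma,c,c'$ are fixed. Call an ideal channel *regular* on a compact time interval if the following hold:

- initially $B>0$ or $F<0$;
- it fires finitely often, and not at the final time;
- $F>0$ just before and $F<0$ just after each firing that follows the initial time.

**Lemma 3.** *Consider a sequence of solutions on a bounded interval, with $\eta\to0$. The value $\eta=0$ is allowed.*

*(a) Suppose that $y_j,d_j$ converge uniformly, and that the starting time, initial held value and initial budget of $j\to0$ converge. If the ideal channel with the limiting data is regular, then the firing times, transmitted values and budget converge to the ideal ones.*

*(b) Suppose that $y_j,v_j$ stay bounded, and that the initial values of $y$, $(u_1,P_1)$ and $(u_2,P_2)$ converge, the last two to the same limit. If the limiting ideal hub channel is regular, then the conclusion of (a) holds for both channels $0\to j$. Moreover, $y$ converges uniformly and $\int|q|\,dt\to0$.*

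**Proof.** (a) Let $t'$ be the next ideal firing time. Until a firing occurs, $B$ and $F$ converge uniformly. A firing requires $F\ge0$ and $B=o(1)$. One of these conditions fails near the starting time, and the second fails on each later compact interval before $t'$. On the other hand, for fixed small $\delta>0$, a channel that had not fired by $t'+\delta$ would have a negative budget. So the firing time tends to $t'$. Repeat the argument for each firing.

(b) Until one hub channel fires, $y$ is within $o(1)$ of the ideal linear function, and $d_j=y+o(1)$. The argument of (a) thus applies to the earlier of the two firings.

At that moment the other channel has $B=o(1)$. Since $y$ is uniformly Lipschitz, its $F$ stays above a positive constant for a fixed time unless it fires. It therefore fires within time $o(1)$, during which the first channel has $F<0$. Repeat this for each firing. The function $q$ is bounded and tends to zero outside these vanishing intervals. □

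### 4.4. Exponential Synchronization

Lemma 3 gives only approximate synchronization. We now show that, for a fixed small $\eta>0$, the remaining asymmetry tends to zero exponentially.

Put $\theta=h/2$. An *observation* takes place at time $\theta$ after each firing of $0\to1$, and a *cycle* is the interval between consecutive observations. At an observation, reset the clock to $\theta$ and rescale so that $y=Y(\theta)$. Let $S_j=(u_j,P_j,v_j,Q_j)$ and $Z_0$ be the resulting channel states and value of $Z$. Let $S^*$ be the value of $S_j$ on the nominal solution.

**Lemma 4.** *There are constants $\delta,C>0$, $\rho_1\in(0,\rho)$ and $\bar m\in(0,\rho_1^p)$, independent of $\eta$ and $Q_0$, with the following property. Suppose that at some observation*

$$\eta+\|S_1-S^*\|+\|S_2-S^*\|+Z_0\le\delta. \tag{15}$$

*Then infinitely many observations follow. Number them from this one, and let $y^{(k)}$ be the unscaled value of $y$ at observation $k$. Then*

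$$\rho_1\le y^{(k+1)}/y^{(k)}\le1-h/2,\qquad Z\le C\bar m^k|y^{(k)}|\ \text{ throughout cycle }k. \tag{16}$$

**Proof.** (i) *One cycle.* In parts (i) and (ii), $o(1)$ tends to zero with the left side of (15), and the constants in $O(\cdot)$ are independent of $\eta$ and $Q_0$.

Apply Lemma 3(b), then (11), then Lemma 3(a). Each channel $0\to j$ and $j\to0$ fires exactly once in the cycle, within $o(1)$ of its nominal time. Also $y,y_j,d_j=Y+o(1)$. In particular, the next rescaling divides by $\rho+o(1)$.

Let $\bar Z$ be the supremum of $Z$ over the cycle. We treat the two pairs together by setting

$$(\tau,\nu,\zeta)=\big(0,\tfrac{1+\rho}{2\rho},\eta\bar Z\big)\ \text{ for }0\to j,\qquad(\tau,\nu,\zeta)=(\sigma,1,\bar Z)\ \text{ for }j\to0 .$$

In either case the two signals equal $y+O(\zeta)$, and $d_j=(1+\eta)y+O(\zeta)$. Between the two firings of the pair, (10) gives $\dot y=-\rho\nu+o(1)$.

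Write $\hat w_j,B_j,F_j,t_j$ for the held values, budgets, trigger functions and firing times of the pair. Brackets denote differences, as in $[B]=B_1-B_2$. Let $X=([\hat w],[B])$ at time $\theta$, and let $\ell=t_1-t_2$. We assume $\ell\ge0$. The other case follows by exchanging the labels, which changes the signs of both $X$ and $\ell$.

Put $E(r)=Y(\tau)-Y(r)$. Before $t_2$, we have $[F]=(2E(r)+o(1))[\hat w]+O(\zeta)$. Integrating (9) gives

$$e^{\psi(\tau+h)}[B](t_2)=\Lambda(X)+o(\|X\|)+O(\zeta), \tag{17}$$

where

$$\Lambda(X)=e^{\psi\theta}X_2-2X_1\int_\theta^{\tau+h}e^{\psi r}E(r)\,dr.$$

On $(t_2,t_1)$, both budgets are $o(1)$, so

$$\dot B_1=-F_\tau+o(1),\qquad\dot B_2=\chi(\tau)\rho^2Y(\tau)^2+o(1).$$

The two firing conditions give

$$B_1(t_1)-B_2(t_2)=\eta\big(F_1(t_1^-)-F_2(t_2^-)\big)=\eta\,O(\|X\|+\ell+\zeta).$$

Hence $[B](t_2)=F_\tau\ell+o(\|X\|+\ell+\zeta)$. Combining this with (17), we obtain

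$$\ell=\frac{\Lambda(X)}{e^{\psi(\tau+h)}F_\tau}+o(\|X\|)+O(\zeta). \tag{18}$$

Just after $t_1$, up to errors $o(\|X\|)+O(\zeta)$,

$$[\hat w]=-\rho\nu\ell,\qquad[B]=-\chi(\tau)\rho^2Y(\tau)^2\ell .$$

For the rest of the cycle, $[F]=(2\rho E(r-h)+o(1))[\hat w]+O(\zeta)$. Integrate (9) up to the next observation and rescale. The new difference is

$$X^+=\ell\,b+o(\|X\|)+O(\zeta), \tag{19}$$

where

$$b=\Big(-\nu,\ e^{-\psi\theta}\Big(2\nu\int_\tau^\theta e^{\psi r}E(r)\,dr-\chi(\tau)e^{\psi\tau}Y(\tau)^2\Big)\Big).$$

The number $\Lambda(b)$ is the numerator of (12). Thus the linear part of (18)–(19) has rank one, with eigenvalues $0$ and $m(\tau,\nu)$.

(ii) *Contraction.* Write $X_H,X_T$ for the differences of the two pairs. For each pair, $[\hat w]$ is bounded between the two firings and is $O(\|X\|+\zeta)$ otherwise. By (18), over the cycle,

$$\int|q|\,dt=O(\|X_H\|+\eta\|X_T\|+\eta\bar Z).$$

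For small $\eta$, (11) then gives

$$\bar Z=O(Z_0+\|X_H\|+\eta\|X_T\|). \tag{20}$$

Choose $m_1<\bar m<\rho^p$ with $m_1$ larger than the three numbers in Lemma 2(a). Choose $\rho_1<\rho$ with $\bar m<\rho_1^p$. Take norms $|\cdot|_H$ and $|\cdot|_T$ in which the two linear parts have operator norm at most $m_1$. Up to errors $o(|X_H|_H+Z_0+|X_T|_T)$, we obtain

$$\begin{aligned}|X_H^+|_H&\le m_1|X_H|_H,\\ Z_0^+&\le m_1Z_0+C_1|X_H|_H,\\ |X_T^+|_T&\le m_1|X_T|_T+C_1(|X_H|_H+Z_0).\end{aligned}$$

Fix $\omega\in(0,1)$ with $m_1+2C_1\omega<\bar m$, and put $\Delta=|X_H|_H+\omega Z_0+\omega^2|X_T|_T$. There are an open neighborhood $\mathcal U$ of $S^*$ and $\delta_1>0$ such that

$$S_1\in\mathcal U,\quad\eta+\Delta\le\delta_1\quad\Longrightarrow\quad\Delta^+\le\bar m\Delta,\quad\bar Z\le C_2\Delta. \tag{21}$$

Shrinking $\mathcal U$ and $\delta_1$ also ensures the first pair of inequalities in (16).

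(iii) *The state stays in $\mathcal U$.* Let $\Pi$ be the one-cycle map of the ideal system near $S^*$. By Lemma 3, $\Pi$ is continuous. By the same lemma and compactness, $S_1^+-\Pi(S_1)\to0$ as $\eta+\Delta\to0$, uniformly for $S_1$ in a compact neighborhood of $S^*$. We may assume that this neighborhood contains $\mathcal U$.

After one ideal cycle, the rescaled state depends only on the delay $s$ from the hub firing to the twin firing. Each further cycle replaces $s$ by $\mathcal T(s)-h$. Since $|\mathcal T'(\sigma)|<1$, there are a closed ball $\mathcal B$ about $S^*$ and an integer $L\ge1$ with two properties: all sets $\Pi^k(\mathcal B)$, $k\ge0$, lie in $\mathcal U$, and $\Pi^L(\mathcal B)$ lies in the interior of $\mathcal B$.

By uniform continuity, a sequence that starts in $\mathcal B$ and follows $\Pi$ with sufficiently small errors stays in $\mathcal U$ for $L$ steps and then returns to $\mathcal B$. It therefore stays in $\mathcal U$ forever.

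Choose $\delta$ so that (15) implies $S_1\in\mathcal B$ and makes $\eta+\Delta$ small enough for this statement and for (21). By induction, $S_1$ stays in $\mathcal U$ and $\Delta$ contracts by the factor $\bar m$ in every cycle. This proves (16). □

### 4.5. Proof of Theorem 3

For $\xi=x(0)-x^*$, we have $y(0)=\xi_0/2$ and $y_j(0)=-\xi_j$. Put $s_j=-(2/\psi)\log|\xi_j|$ and

$$\Omega=\{\xi\in\mathcal P:\ \xi_0\xi_1\xi_2\ne0,\ \ s_1,s_2\notin\sigma^*+h\mathbb Z\}.$$

This set is open, and its complement is a countable union of lines. Fix a compact $\mathcal K\subset\Omega$.

(i) *Choice of $Q_0$ and $\eta$.* For a positive integer $K$, set $Q_0=e^{\psi Kh}/\psi$. Keep $K$ fixed and let $\eta\to0$. By Lemma 3(b), on $[0,2Kh+\theta]$ the hub converges to the nominal hub rescaled by $y(0)$. By compactness, the convergence is uniform for $\xi\in\mathcal K$.

Choose $\eta=\eta_K\le\rho^{4K}$ so small that $\int|q|\,dt$ and the errors in $y$, $P_j$ and the hub firing times are at most $\rho^{4K}$. On this interval, (11) gives

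$$Z(t)\le Z(0)e^{-3t/2}+\rho^{4K},\qquad Z(0)^2=z(0)^2+8. \tag{22}$$

(ii) *For large $K$, every $\xi\in\mathcal K$ leads to an observation satisfying (15).* If not, there are failing initial errors along a sequence $K\to\infty$. We may assume that they converge to some $\xi\in\mathcal K$.

The signals $y,y_j,d_j$ are bounded on $[0,2Kh]$ uniformly in $K$, and they tend uniformly to zero on $[Kh/2,2Kh]$. Until $j\to0$ first fires after time $0$, its function $F$ is therefore bounded, and $F=\xi_j^2+o(1)$ after time $Kh/2$. Its budget is

$$Q_j(t)=\psi^{-1}e^{\psi(Kh-t)}-\int_0^te^{-\psi(t-r)}F(r)\,dr.$$

The integral is bounded, and it equals $\xi_j^2/\psi+o(1)$ for $t\ge3Kh/4$. The budget stays positive, and a firing requires $Q_j=O(\eta_K)$. Hence this first firing occurs at time $Kh+s_j+o(1)$.

Shift time by $Kh$ and rescale by $1/(y(0)\rho^K)$. Since $e^{-3h/2}<\rho$, (22) shows that $Z\to0$ and $y,y_j,d_j\to Y$ uniformly on compact intervals. The rescaled budget at the first firing is $O(\rho^{2K})$. By Lemma 3(a), the subsequent firing times converge to $\mathcal T^k(s_j)$, $k=1,2,\dots$.

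By Lemma 2(b), for every large integer $L$ the last firing of each ideal twin before $Lh+\theta$ is close to $Lh+\sigma$. Fix $L$ so that both rescaled ideal states at $Lh+\theta$ are within $\delta/4$ of $S^*$. For large $K$, the corresponding actual observation satisfies (15), a contradiction.

(iii) *Counting messages.* Fix such a $K$ and any $\xi\in\mathcal K$. By (16), during cycle $k$ the signal $y_1=y+z$ changes by at least $(h/2-2C\bar m^k)|y^{(k)}|$. By (11), the error of $1\to2$ is at most $C\eta^{-1/2}\bar m^k|y^{(k)}|$. Thus (5) forces at least a constant times $\bar m^{-k}$ firings in that cycle, for all large $k$.

Finally, $\|x-x^*\|\ge2|y|$ and $|y^{(k)}|\ge\rho_1^k|y^{(0)}|$. Hence a cycle with index $k=\log\varepsilon/\log\rho_1-O(1)$ ends before $T_\varepsilon$. For some $\kappa>0$, it follows that

$$N^{\rm one}(\varepsilon)\ge\kappa\,\varepsilon^{-\log\bar m/\log\rho_1}.$$

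Since $\log\bar m/\log\rho_1>p$, the theorem follows. □

**Remark 1.** The cycles have lengths close to $h$, so the event rate of $1\to2$ grows exponentially in time. The twins have equal curvatures, weights and trigger parameters, but their initial errors need not be close. The proof is asymptotic in $\varepsilon$ and does not give an explicit value of $\eta$.

## 5. Numerical Example

The following values come from the formulas above. No simulation is used.

**Case 1. Symmetric data.** Give every channel the parameters of channel $1\to2$ in the example of [1]: $c=0.05$, $\psi=1.5$, $\pi=1$, $\mu=0.5$ and $\Gamma(0)=1$. The values $k=10$ and $l=4$ satisfy (7). On the resulting graph with $23$ agents, (8) forces at least a constant times $\varepsilon^{-6.5}$ messages as $\varepsilon\to0$.

**Case 2. Typical data.** For a given $\Psi=\psi h$, the construction of Theorem 3 reaches every exponent $p<1/2$ that is below the value $p_\Psi$ in (13). Table 2 lists some of these values.

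**Table 2.** Exponents for typical initial allocations.

| $\Psi$ | $\to0$ | $1$ | $10$ | $100$ | $\to\infty$ |
|---|---|---|---|---|---|
| $p_\Psi$ | $1/4$ | $0.276$ | $0.411$ | $0.490$ | $1/2$ |

## 6. Conclusions

The exponential decay in the inter-event bound of [1] reflects the actual behavior of the one-to-one strategy. With unit weights, unit curvatures and uniform admissible parameters, the worst-case message exponent has order $n^2$. On suitable triangles, a positive exponent occurs for most initial allocations, while broadcasting needs only polylogarithmically many messages.

These lower bounds concern the rule (2)–(3), and they do not apply to per-link rules that enforce a dwell time. It remains open whether exponents above $1/2$ occur on open sets of initial allocations, and whether such growth can persist when no two agents are identical.

## References

1. Guo, F.; Chen, X.; Yue, M.; Jiang, H.; Chen, S. Distributed optimization for resource allocation problem with dynamic event-triggered strategy. *Entropy* **2023**, *25*, 1019.
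2. Girard, A. Dynamic triggering mechanisms for event-triggered control. *IEEE Trans. Autom. Control* **2015**, *60*, 1992–1997.
3. Yi, X.; Liu, K.; Dimarogonas, D.V.; Johansson, K.H. Dynamic event-triggered and self-triggered control for multi-agent systems. *IEEE Trans. Autom. Control* **2019**, *64*, 3300–3307.
4. Du, W.; Yi, X.; George, J.; Johansson, K.H.; Yang, T. Distributed optimization with dynamic event-triggered mechanisms. In Proceedings of the IEEE Conference on Decision and Control, 2018.
5. Xu, W.; He, W.; Ho, D.W.C.; Kurths, J. Fully distributed observer-based consensus protocol: Adaptive dynamic event-triggered schemes. *Automatica* **2022**, *139*, 110188.
6. Nowzari, C.; Garcia, E.; Cortés, J. Event-triggered communication and control of networked systems for multi-agent consensus. *Automatica* **2019**, *105*, 1–27.
7. Berneburg, J.; Nowzari, C. Robust dynamic event-triggered coordination with a designable minimum inter-event time. arXiv:1903.04734.
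8. Liu, Y.; Li, X.; Li, S. Distributed observers with dynamic event-triggered communication. arXiv:2604.10596.
9. Borgers, D.P.; Heemels, W.P.M.H. Event-separation properties of event-triggered control systems. *IEEE Trans. Autom. Control* **2014**, *59*, 2644–2656.
10. Sun, Z.; Huang, N.; Anderson, B.D.O.; Duan, Z. Event-based multiagent consensus control: Zeno-free triggering via $\mathcal L^p$ signals. *IEEE Trans. Cybern.* **2020**, *50*, 284–296.
11. Meister, D.; Aurzada, F.; Lifshits, M.A.; Allgöwer, F. Time- versus event-triggered consensus of a single-integrator multi-agent system. arXiv:2303.11097.
12. Mirollo, R.E.; Strogatz, S.H. Synchronization of pulse-coupled biological oscillators. *SIAM J. Appl. Math.* **1990**, *50*, 1645–1662.
13. Keener, J.P.; Hoppensteadt, F.C.; Rinzel, J. Integrate-and-fire models of nerve membrane response to oscillatory input. *SIAM J. Appl. Math.* **1981**, *41*, 503–517.
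14. Rajan, A.; Tallapragada, P. Asymptotic behavior of inter-event times in planar systems under event-triggered control. arXiv:2201.02090.
15. Gleizer, G.A.; Mazo, M., Jr. Chaos and order in event-triggered control. arXiv:2201.04462.
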